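# Total Damping of Markovian Open Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed $N$-level quantum system has $N-1$ conserved populations, which appear as zero eigenvalues of its system matrix and obstruct identification from few initial states. Dissipation can remove these eigenvalues, and we ask how lightly damped the resulting $N^2-1$ modes can be. We prove that, for every time-independent Gorini–Kossakowski–Sudarshan–Lindblad generator, the damping ratios $|\mathrm{Re}\,\lambda|/|\lambda|$ sum to at least $c_0N$. Here a zero eigenvalue counts as one, and $c_0$ is a very small absolute constant. The order $N$ is optimal, and for a real symmetric Kossakowski matrix the sharp bound is $N-1$. As an application, undriven experiments of polynomial duration, measured in units of the generator's strength, need $\Omega(N/\log^2N)$ preparations to excite every operator direction by an inverse-polynomial amount. This order is attained by suitable generators.

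## I. Introduction

Characterizing a quantum device requires estimates of its Hamiltonian and of its noise. For Markovian dynamics, both are contained in the Gorini–Kossakowski–Sudarshan–Lindblad (GKSL) generator [1,2], whose restriction to traceless matrices is the system matrix $\mathbf A$ of a linear dynamical system.

Parvaiz *et al.* [3] give rank conditions under which sampled data determine $\mathbf A$. They note that a closed system has at least $N-1$ zero modes, so that unconstrained estimation needs at least $N-1$ preparations. Their open two-qubit example needs only one, although its data are badly conditioned. Dissipation similarly removes a rank obstruction in the dual problem of dynamical state tomography [4–7].

We ask what is left of the zero modes in an arbitrary open system. The *damping ratio* of an eigenvalue is $\zeta(\lambda)=|\mathrm{Re}\,\lambda|/|\lambda|$. It equals one for a mode that does not oscillate, so we set $\zeta(0)=1$, and it is small for a mode that rings many times before decaying. The *total damping* is

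$$\zeta_{\rm tot}=\sum_{k=1}^{N^2-1}\zeta(\lambda_k),$$

where the $\lambda_k$ are the eigenvalues of $\mathbf A$ with algebraic multiplicity. A closed system with nondegenerate energies has $\zeta_{\rm tot}=N-1$. Can an environment be engineered to make it much smaller?

The closest works concern universal constraints on GKSL spectra. The bound conjectured in [8] and proved in [9] compares the largest relaxation rate with the sum of all rates, and involves only real parts. For a classical rate matrix, the Dmitriev–Dynkin theorem [10] gives $\zeta\ge\sin(\pi/N)$ for each eigenvalue. Chruściński *et al.* [11,12] note that individual quantum eigenvalues obey no such restriction, and study disks containing the spectra of purely dissipative generators. The elementary relations $\mathrm{Tr}\,\mathbf A=-N\,\mathrm{Tr}\,\gamma$ and $|\lambda|\le2(\|H\|+\mathrm{Tr}\,\gamma)$, where $\gamma$ is the Kossakowski matrix, give

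$$\zeta_{\rm tot}\ge\frac{N\,\mathrm{Tr}\,\gamma}{2(\|H\|+\mathrm{Tr}\,\gamma)}.$$

This tends to zero as the Hamiltonian grows. The secular approximation does not fill the gap, since Bohr frequencies and rates may be interleaved over arbitrarily many scales.

Our main contribution is the bound $\zeta_{\rm tot}\ge c_0N$ for every time-independent GKSL generator with $N\ge2$. It assumes no weak coupling, unitality, detailed balance or diagonalizability. To our knowledge, no bound that grows with $N$ uniformly in the generator was previously known. Our constant is $c_0=10^{-12}$, so the result determines the scaling and is not a useful numerical estimate for small devices.

The proof also yields a tradeoff between the number of preparations, the duration and the conditioning of an undriven experiment. It applies to each individual generator, whereas recent lower bounds for Lindbladian learning [13,14] concern specially constructed ones.

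Section II collects background, and Sec. III writes the generator as a passive linear system. Section IV contains the results, and Sec. V shows that their orders are optimal. Section VI discusses the stability of identification. Two lemmas are proved in the appendices.

## II. Background

We write $|x|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_2$, $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Spaces of matrices carry the Hilbert–Schmidt inner product.

### A. Open quantum systems

Let $N\ge2$ and $n=N^2-1$. Let $F_1,\dots,F_n$ be an orthonormal basis of the traceless Hermitian matrices, and $F_0=I/\sqrt N$. The generator is

$$\mathcal L(\rho)=-i[H,\rho]+\sum_{j,k=1}^n\gamma_{jk}\Big(F_j\rho F_k-\tfrac12\{F_kF_j,\rho\}\Big),\qquad\gamma\succeq0,$$

and $\mathbf A_{jk}=\mathrm{Tr}[F_j\mathcal L(F_k)]$ for $j,k\ge1$. Diagonalizing $\gamma$ gives traceless jump operators $L_a$ with $\sum_a\|L_a\|_2^2=\mathrm{Tr}\,\gamma$. In particular, $\|\mathcal L\|\le2(\|H\|+\mathrm{Tr}\,\gamma)$.

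We stack the $L_a$ in a block column $L$, so that $L^\dagger L=\sum_aL_a^\dagger L_a$. With $K=iH+\frac12L^\dagger L$,

$$\mathcal L(\rho)=-K\rho-\rho K^\dagger+\sum_aL_a\rho L_a^\dagger,\qquad K+K^\dagger=L^\dagger L.\tag{1}$$

Both equations are preserved by

$$L_a'=L_a-\alpha_a,\qquad K'=K-\alpha^\dagger L+\tfrac12|\alpha|^2+i\omega,\tag{2}$$

where $\alpha$ is a complex vector, $\omega$ is real and $\alpha^\dagger L=\sum_a\bar\alpha_aL_a$. These transformations form a group. We call the pairs $(K,L)$ obtained in this way the *representations* of $\mathcal L$.

Adding depolarizing noise of rate $\kappa>0$ gives

$$\mathcal L_\kappa(\rho)=\mathcal L(\rho)+\kappa\big(\mathrm{Tr}[\rho]\,I/N-\rho\big).$$

Its Kossakowski matrix is $\gamma+\kappa/N$ and its system matrix is $\mathbf A-\kappa$. Its kernel is therefore one-dimensional, and is spanned by the state

$$\sigma=\kappa\int_0^\infty e^{-\kappa t}e^{t\mathcal L}(I/N)\,dt\succeq\frac{\kappa}{N(\kappa+\mathrm{Tr}\,\gamma)}\,I.\tag{3}$$

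The inequality follows from $e^{t\mathcal L}(I)\succeq e^{-tK}e^{-tK^\dagger}\succeq e^{-t\,\mathrm{Tr}\,\gamma}I$ in the traceless representation. Every generator with $\gamma\succ0$ is of the form $\mathcal L_\kappa$.

### B. Elements of passive linear systems

Let $Z$ be a square matrix with $Z+Z^\dagger=G^\dagger G$, so that $e^{-tZ}$ is a contraction for $t\ge0$. For $s>0$, its resolvent and Cayley transform [15] are

$$R_s=(s+Z)^{-1},\qquad C_s(Z)=(s-Z)R_s.$$

We have $\|R_s\|\le1/s$ and

$$I-C_s^\dagger C_s=2sR_s^\dagger G^\dagger GR_s,\qquad I-C_sC_s^\dagger=2sR_sG^\dagger GR_s^\dagger.\tag{4}$$

Hence $C_s$ is a contraction, and $GR_s$ and $R_sG^\dagger$ have the same singular values.

We define the *defect at scale $s$* by

$$d_Z(s)=s\|GR_s\|_2^2=\tfrac12\mathrm{Tr}(I-C_s^\dagger C_s).$$

Applying $1-t\le-\log t$ to the eigenvalues of $C_s^\dagger C_s$ gives

$$d_Z(s)\le-\log|\det C_s|=\sum_{z}\log\left|\frac{s+z}{s-z}\right|,\tag{5}$$

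where the sum runs over the nonzero eigenvalues of $Z$. For $\theta=\arg z$, expansion in $s/|z|$ and in its reciprocal gives

$$\int_0^\infty\log\left|\frac{s+z}{s-z}\right|\frac{ds}s=4\sum_{k\text{ odd}}\frac{\cos k\theta}{k^2}=\pi\Big(\frac\pi2-|\theta|\Big)=\pi\arcsin\zeta(z).$$

Since $\arcsin\zeta\le\pi\zeta/2$, we obtain

$$\int_0^\infty d_Z(s)\frac{ds}s\le\frac{\pi^2}2\sum_{z\ne0}\zeta(z).\tag{6}$$

## III. A Passive-Systems View of Open Quantum Systems

Throughout this section $\gamma\succ0$, and $\sigma\succ0$ is the stationary state.

### A. The generator as a passive system

For any representation, define

$$J=\sigma^{-1/2}K\sigma^{1/2},\qquad M_a=\sigma^{1/2}L_a^\dagger\sigma^{-1/2}.$$

Stationarity of $\sigma$ reads $J+J^\dagger=M^\dagger M$. Thus the similar matrices $K$ and $J$ both fall under Sec. II B. Together with $I$, the $M_a$ span all $N\times N$ matrices, so they have no common eigenvector.

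The maps

$$\mathcal AX=-\sigma^{-1/2}\mathcal L(\sigma^{1/2}X)=JX+XK^\dagger-\sum_aM_a^\dagger XL_a^\dagger,$$

$$\nabla X=(M_aX-XL_a^\dagger)_a$$

do not depend on the representation. The adjoint of $\nabla$ is $\nabla^\dagger(U_a)_a=\sum_a(M_a^\dagger U_a-U_aL_a)$. Expanding, we find

$$\mathcal A+\mathcal A^\dagger=\nabla^\dagger\nabla,\qquad\mathcal AX=JX-XK-\nabla^\dagger(XL_a^\dagger)_a.\tag{7}$$

The first identity is a form of Lindblad's dissipation identity [2]. We write

$$d(s)=d_{\mathcal A}(s),\qquad D=\int_0^\infty d(s)\frac{ds}s.$$

Since $\mathcal A$ is similar to $-\mathcal L$ and $\nabla\ne0$, Eq. (6) gives

$$0<D\le\frac{\pi^2}2\,\zeta_{\rm tot}.\tag{8}$$

### B. The damping carried by a state vector

We now distribute $D$ over the vectors of $\mathbb C^N$. Put

$$\mathcal F_s=\sqrt s\,\nabla(s+\mathcal A)^{-1},\qquad\mathcal B_s=\nabla(s+\mathcal A)^{-1}\nabla^\dagger,\qquad\mathcal V_s=\nabla(s+\mathcal A)^{-2}\nabla^\dagger,$$

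and define the positive semidefinite operators

$$\mathcal P=\int_0^\infty\mathcal F_s^\dagger\mathcal F_s\frac{ds}s,\qquad\mathcal Q=\int_0^\infty\big|\mathcal V_s+\mathcal V_s^\dagger\big|\,ds.$$

Here the bars denote the operator absolute value. We have $\mathrm{Tr}\,\mathcal P=D$. By (4) and Hölder's inequality, $\|\mathcal V_s\|_1\le d(s)/s$, so $\mathrm{Tr}\,\mathcal Q\le2D$.

Equation (7) gives $\mathcal B_s^\dagger\mathcal B_s\preceq\mathcal B_s+\mathcal B_s^\dagger$. As $\mathcal B_s=\int_s^\infty\mathcal V_u\,du$, it follows that

$$\mathcal B_s^\dagger\mathcal B_s\preceq\mathcal Q\qquad\text{for all }s>0.\tag{9}$$

Let $e_j$ be the standard basis of $\mathbb C^N$, and let $\iota_a$ place a matrix in slot $a$ of an otherwise zero tuple. We define an $N\times N$ matrix $\Delta\succeq0$ by the partial traces

$$\psi^\dagger\Delta\psi=\sum_j\big\langle\psi e_j^\dagger,\mathcal P(\psi e_j^\dagger)\big\rangle+\sum_{a,j}\big\langle\iota_a(\psi e_j^\dagger),\mathcal Q\,\iota_a(\psi e_j^\dagger)\big\rangle.\tag{10}$$

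Then $D\le\mathrm{Tr}\,\Delta\le3D$. The matrix $\Delta$ depends neither on the representation nor on the unit of time.

If one slowly moving vector carries little damping, a change of representation makes all slowly moving vectors long-lived.

**Lemma 1.** Let $\eta=10^{-8}$. Suppose that, in some representation, a unit vector $\psi$ satisfies

$$|J\psi|\le2,\qquad\psi^\dagger\Delta\psi\le\eta,\qquad(J\psi)^\dagger\Delta(J\psi)\le\eta.$$

Then there is a representation, with matrix $J'$, such that $|e^{-tJ'}x|\ge0.9$ for $0\le t\le10$ and every unit vector $x$ with $|Jx|\le1$.

The proof is in Appendix A. It subtracts expectation values from the jump operators, an idea familiar from Diósi's orthogonal-jump unravelling [16].

## IV. Damping and Identifiability of Open Quantum Systems

### A. General Kossakowski matrix

**Result 1 (total damping).** Every GKSL generator on $N\ge2$ levels satisfies

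$$\zeta_{\rm tot}\ge10^{-12}N.$$

If $\gamma\succ0$, the stronger inequality $D\ge6\times10^{-12}N$ holds.

We choose a vector that is extremal for a quantity comparing a potential with a lifetime. If $\mathrm{Tr}\,\Delta$ were small, Lemma 1 would let us resolve this vector into frequency components with longer lifetimes, contradicting extremality.

*Proof.* First let $\gamma\succ0$, and set $\varepsilon=\mathrm{Tr}\,\Delta/N>0$. Suppose that $528\,\varepsilon\le\eta$.

*Step 1: a potential.* The map

$$\mathcal T(X)=\sigma^{-1/2}\mathcal L(\sigma^{1/2}X\sigma^{1/2})\sigma^{-1/2}=-JX-XJ^\dagger+\sum_aM_a^\dagger XM_a$$

has kernel $\mathbb CI$. The range of its adjoint therefore consists of the traceless matrices. Hence there is a Hermitian $Y$ such that, in every representation,

$$-J^\dagger Y-YJ+\sum_aM_aYM_a^\dagger=\varepsilon I-\Delta.\tag{11}$$

Since $\mathcal T^\dagger(\sigma)=0$, we may add any real multiple of $\sigma$ to $Y$.

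*Step 2: an extremal vector.* For $y\ne0$, let $\nu(y)$ be the minimum of $|Jy|/|y|$ over all representations. For unit $y$ we have $|Jy|\ge\frac12|My|^2$. By (2), it follows that $|Jy|\to\infty$ as $(\alpha,\omega)\to\infty$, uniformly in $y$. Thus the minimum is attained and $\nu$ is continuous. It is positive because the $M_a$ have no common eigenvector.

Set $h(y)=|y|^2/\nu(y)$ and $h(0)=0$. Subtract from $Y$ the multiple of $\sigma$ given by the minimum of $(y^\dagger Yy-10\varepsilon h(y))/y^\dagger\sigma y$ on the unit sphere. Then

$$y^\dagger Yy\ge10\,\varepsilon\,h(y)\qquad\text{for all }y,\tag{12}$$

with equality at some unit vector $x$. In particular, $Y\succeq0$.

A change of the unit of time multiplies $Y$ and $h$ by the same factor. We may therefore assume $\nu(x)=1$, so that $x^\dagger Yx=10\varepsilon$.

In any representation, let $x(t)=e^{-tJ}x$. By (11) and $Y\succeq0$, the derivative of $x(t)^\dagger Yx(t)$ is at most $\varepsilon-x(t)^\dagger\Delta x(t)$. Hence

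$$x(t)^\dagger Yx(t)+\int_0^tx(u)^\dagger\Delta x(u)\,du\le(10+t)\varepsilon.\tag{13}$$

*Step 3: a long-lived representation.* Choose a representation with $|Jx|=1$, so that $|x(t)-x|\le t$. With $\varphi(t)=6t(1-t)$, define

$$\psi_0=\int_0^1\varphi(t)x(t)\,dt.$$

Then $|\psi_0|\ge\frac12$ and $|J\psi_0|\le1$. Integration by parts gives $J\psi_0=\int_0^1\dot\varphi(t)x(t)\,dt$.

Since $\int\varphi^2=6/5$ and $\int\dot\varphi^2=12$, the Cauchy–Schwarz inequality and (13) give

$$\psi_0^\dagger\Delta\psi_0\le132\,\varepsilon,\qquad(J\psi_0)^\dagger\Delta(J\psi_0)\le132\,\varepsilon.$$

Lemma 1 therefore applies to $\psi=\psi_0/|\psi_0|$. In the new representation, $x'(t)=e^{-tJ'}x$ satisfies

$$|x'(t)|\ge0.9,\qquad x'(t)^\dagger Yx'(t)\le20\,\varepsilon\qquad(0\le t\le10),$$

where the second inequality is (13) again.

*Step 4: resolution in frequency.* Let $f(t)=5^{-1/2}\sin(\pi t/10)$ on $[0,10]$, so that $\int f^2=1$ and $\int\dot f^2=\pi^2/100$. For real $\omega$, put

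$$y_\omega=\int_0^{10}f(t)e^{i\omega t}x'(t)\,dt,\qquad\chi_\omega=(J'-i\omega)y_\omega=\int_0^{10}\dot f(t)e^{i\omega t}x'(t)\,dt.$$

With all remaining integrals taken against $d\omega/2\pi$, Plancherel's theorem gives

$$\int|y_\omega|^2\ge0.81,\qquad\int|\chi_\omega|^2\le\frac{\pi^2}{100},\qquad\int y_\omega^\dagger Yy_\omega\le20\,\varepsilon.$$

The matrix $J'-i\omega$ belongs to a representation, so $h(y_\omega)\ge|y_\omega|^3/|\chi_\omega|$ whenever $y_\omega\ne0$. By Hölder's inequality,

$$\int h(y_\omega)\ge\frac{\big(\int|y_\omega|^2\big)^{3/2}}{\big(\int|\chi_\omega|^2\big)^{1/2}}\ge\frac{7.29}\pi>2.$$

Integrating (12) now gives $\int y_\omega^\dagger Yy_\omega>20\varepsilon$, a contradiction.

Thus $\varepsilon>\eta/528$, and $D\ge\varepsilon N/3\ge6\times10^{-12}N$. Equation (8) gives the bound on $\zeta_{\rm tot}$. For general $\gamma\succeq0$, apply this bound to $\mathcal L_\kappa$ and let $\kappa\downarrow0$. We have $\zeta(\lambda-\kappa)\to\zeta(\lambda)$ for every $\lambda$, including zero. $\square$

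### B. Symmetric Kossakowski matrix

For real symmetric $\gamma$, the Hamiltonian and dissipative parts of $\mathbf A$ are its antisymmetric and symmetric parts [3]. The sharp bound then follows from the known majorization of eigenvalue arguments by matrix phases [17,18]. We include a direct proof.

**Result 2 (symmetric case).** If $\gamma\succeq0$ is real symmetric, then $\zeta_{\rm tot}\ge N-1$. Equality holds for closed systems with nondegenerate energies.

*Proof.* Write $-\mathbf A=E+iS$ with $E,S$ Hermitian. The jump operators can be chosen Hermitian, so $E\succeq0$. By passing to $\mathcal L_\kappa$, we may assume $E\succ0$. The nonzero eigenvalues of $S$ are Bohr frequencies, so at most $p=N(N-1)/2$ have either given sign.

For $\mathrm{Im}\,z>0$, the numerical range of $E+zS$ avoids $(-\infty,0]$. Consider

$$u(z)=\sum_k|\arg\lambda_k(E+zS)|.$$

This function is bounded and continuous. It is subharmonic because the eigenvalues are locally holomorphic outside a finite set.

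At all but finitely many real $z$, its boundary value is $\pi$ times the number of negative eigenvalues of $E+zS$, and is thus at most $\pi p$. The maximum principle gives $u(i)\le\pi p$. Therefore

$$\frac\pi2\zeta_{\rm tot}\ge\sum_k\arcsin\zeta(\lambda_k)=\frac{\pi n}2-u(i)\ge\frac\pi2(N-1).\qquad\square$$

### C. The number of preparations

Let $\rho_r(t)=e^{t\mathcal L}\rho_r$ for density matrices $\rho_1,\dots,\rho_m$. We define the *excitation margin* of an experiment of duration $T$ by

$$\mu=\min_{O=O^\dagger,\ \|O\|_2=1}\ \max_{r,\ 0\le t\le T}\big|\mathrm{Tr}[O\rho_r(t)]\big|.$$

The controllability rank condition of [3] is equivalent to $\mu>0$.

**Result 3 (autonomous experiments).** There is an absolute constant $c>0$ with the following property. For every GKSL generator with $\|H\|+\mathrm{Tr}\,\gamma\le\Lambda$, every $m$ preparations and every $T$ with $\Lambda T\ge2$,

$$\mu\le10\,N\Lambda T\,\exp\left(-\frac{cN}{m\log(N\Lambda T)}\right).\tag{14}$$

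In particular, if $\Lambda T\le N^k$ and $\mu\ge N^{-k}$, then $m\ge c_kN/\log^2N$, where $c_k>0$ depends only on $k$.

Small eigenvalues of Gramians with few inputs are a classical subject [19]. For nonnormal systems, they cannot be inferred from the spectrum alone [20]. We therefore use the bound on $D$, together with the following lemma, proved in Appendix B.

**Lemma 2.** Let $C$ be a contraction on a finite-dimensional Hilbert space. Suppose that $\langle Cx,GCx\rangle=\langle x,Gx\rangle$ on a subspace of codimension at most $q$, where $G\succ0$. Then

$$\mathrm{Tr}(I-C^\dagger C)\le q\,\big(1+\log(\|G\|\,\|G^{-1}\|)\big).$$

*Proof of Result 3.* Since $\mu\le1$, we may assume $m\le N$. Choose units with $\Lambda=1$, set $\kappa=1/T$, and form $\sigma$, $\mathcal A$ and $d$ for $\mathcal L_\kappa$.

The nonzero eigenvalues of $\mathcal A$ have moduli in $[\kappa,3]$. By (5),

$$d(s)\le3N^2s/\kappa\quad(s\le\kappa/2),\qquad d(s)\le9N^2/s\quad(s\ge6).$$

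With $a=10^{-13}$, the scales outside $[a\kappa/N,N/a]$ contribute at most $12aN$ to $D$. By Result 1, there is an $s$ in this interval with

$$d(s)\ge c'N/\log(NT),\tag{15}$$

where $c'>0$ is absolute.

Consider the Gramian

$$W(X)=\sum_r\int_0^\infty e^{-2\kappa t}\rho_r(t)\,\mathrm{Tr}[\rho_r(t)X]\,dt.$$

It satisfies $\|W\|\le mT/2$ and

$$(\kappa-\mathcal L)W+W(\kappa-\mathcal L)^\dagger=\sum_r\rho_r\mathrm{Tr}[\rho_r\,\cdot\,].$$

Let $w$ be its smallest eigenvalue, and suppose $w>0$. Apply (4) to $W^{-1/2}(\kappa-\mathcal L)W^{1/2}$. It shows that $C_s(\kappa-\mathcal L)$ preserves the form $\langle X,W^{-1}X\rangle$ on a subspace of codimension at most $m$.

The maps $-\mathcal L_\kappa$ and $\kappa-\mathcal L$ differ by rank one, so their Cayley transforms agree on a hyperplane. Consequently, $C_s(\mathcal A)$ preserves the form $\langle\sigma^{1/2}X,W^{-1}(\sigma^{1/2}X)\rangle$ on a subspace of codimension at most $m+1$. By (3), this form has condition number at most $mNT^2/w$. Lemma 2 gives

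$$2d(s)\le(m+1)\big(1+\log(mNT^2/w)\big).$$

Hence $w\le eN^2T^2e^{-d(s)/m}$, which also holds if $w=0$.

Let $O$ be a Hermitian unit eigenvector for $w$. For some $r$ and $t_0\le T$, we have $|\mathrm{Tr}[O\rho_r(t_0)]|\ge\mu$. This expectation has derivative of modulus at most $2$, so its modulus is at least $\mu/2$ on $[t_0,t_0+\mu/4]$. Thus $w\ge e^{-3}\mu^3/16$. Together with (15), this proves (14). $\square$

## V. Examples

### A. A dissipative cycle

Let $H=\sum_jE_j|j\rangle\langle j|$ and $L_j=|j+1\rangle\langle j|$, with indices modulo $N$. The coherences have eigenvalues $-1-i(E_j-E_k)$, whose damping ratios vanish as the level spacings grow. The traceless populations have eigenvalues $e^{2\pi ik/N}-1$. Hence

$$\zeta_{\rm tot}\longrightarrow\sum_{k=1}^{N-1}\sin\frac{\pi k}N=\cot\frac\pi{2N}<\frac{2N}\pi.$$

The order in Result 1 is therefore optimal. For $N\ge3$, the example also shows that Result 2 fails for complex $\gamma$.

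### B. Geometrically spaced decay rates

Fix $2\le m\le N$ and $R\ge2$. Split the levels $1,\dots,N-1$ into $m-1$ nonempty groups of size at most $q=\lceil(N-1)/(m-1)\rceil\le4N/m$.

Take jump operators $\sqrt{g_j}\,|0\rangle\langle j|$, where the $i$-th level of each group has rate $R^{-i/q}$. This spacing is borrowed from Newman [21]. Take energies $E_j=2N^2(2N^2j+j^2)$. The Bohr frequencies then differ from one another and from zero by at least $2N^2$, and we may set $\Lambda=7N^5$.

Prepare the maximally mixed state of each group and the uniform superposition of all $N$ levels. For a Hermitian $O$ with $\|O\|_2=1$,

$$f_r(t):=\mathrm{Tr}[O\rho_r(t)]-O_{00}=\sum_la_le^{-z_lt},$$

with distinct exponents, $1/(2R)\le\mathrm{Re}\,z_l\le1$ and $\sum_l|a_l|\le3$. For a group preparation, the coefficients are $O_{jj}-O_{00}$ divided by the group size. For the superposition, the oscillating terms have coefficients $O_{jk}/N$.

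The Müntz–Szász distance formula [22] states that the $L^2(0,\infty)$ distance from $e^{-z_lt}$ to the span of the other exponentials is

$$\frac{\delta_l}{\sqrt{2\,\mathrm{Re}\,z_l}},\qquad\delta_l=\prod_{l'\ne l}\left|\frac{z_l-z_{l'}}{z_l+\bar z_{l'}}\right|.$$

For an oscillating term, $\delta_l^2\ge(1-N^{-4})^{N^2}\ge3/4$. For a group preparation, the integral $\int_0^\infty\log\coth(t/2)\,dt=\pi^2/4$ gives

$$\delta_l\ge\prod_{k\ge1}\tanh^2\frac{k\log R}{2q}\ge e^{-\pi^2q/(2\log R)}\ge\delta:=e^{-20N/(m\log R)}.$$

In both cases, $|a_l|\le2\|f_r\|_{L^2}/\delta$.

Now take $T=100NR^2$, let $O$ attain $\mu$, and put $\tau=3e^{-T/(2R)}$. Evaluation at $T$ gives $|O_{00}|\le\mu+\tau$. Splitting the integral at $T$ gives $\|f_r\|_{L^2}\le2\sqrt T(\mu+\tau)$.

Every entry of $O$ thus has modulus at most $5N\sqrt T(\mu+\tau)/\delta$. Since $\|O\|_2=1$, we get $\mu+\tau\ge\delta/(50N^{5/2}R)$. As $\delta\ge e^{-15N}$ and $\tau=3e^{-50NR}$, we conclude that

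$$\mu\ge\frac1{100N^3R}\exp\left(-\frac{20N}{m\log R}\right),\qquad\Lambda T=700N^6R^2.$$

With $R=N$ and $m\ge N/\log^2N$, this gives $\mu\ge N^{-24}/100$ at $\Lambda T=700N^8$. The order $N/\log^2N$ in Result 3 is therefore attained.

## VI. Stability of Identification

The estimator of [3] inverts a matrix $\mathbf X_-$ whose columns are sampled coherence vectors, augmented by the constant $1$. An observable with $\|O\|_2=1$ acts on these columns as a row vector of norm at least $N^{-1/2}$. For any $n_s$ samples taken up to time $T$, it follows that

$$\sigma_{\min}(\mathbf X_-)\le\sqrt{Nn_s}\,\mu.$$

This also applies to the data matrix of one control setting in a pulsed experiment. Each pulse is an autonomous trajectory, so $m$ is then the number of pulses with that setting.

If $\gamma\succeq gI$ with $g>0$, the limitation on undriven experiments holds for every estimator. Let $O$ attain $\mu$, let $U=\mathrm{diag}(1,-1,0,\dots,0)/\sqrt2$, and set

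$$\mathcal L'=\mathcal L+g\,U\,\mathrm{Tr}[O\,\cdot\,].$$

The perturbation preserves Hermiticity, has traceless range and has Hilbert–Schmidt norm $g$. The maps $X\mapsto F_aXF_b$ are orthonormal, and $\gamma'-\gamma$ is the block $a,b\ge1$ of its expansion in them [1]. Hence $\gamma'\succeq0$, and $\mathcal L'$ is a GKSL generator at distance $g$ from $\mathcal L$.

Duhamel's formula gives

$$\|e^{t\mathcal L'}\rho_r-e^{t\mathcal L}\rho_r\|_1\le\sqrt2\,gT\mu\qquad(t\le T).$$

Trace distance is subadditive over runs. Distinguishing the two generators with success probability $2/3$ from these preparations therefore takes at least $1/(3gT\mu)$ runs, with $\mu$ bounded by (14).

This last argument uses $\gamma\succ0$. For low-rank $\gamma$, positivity carries additional information and can reduce the number of preparations, as found numerically in [23].

## VII. Conclusion

Dissipation can remove the zero modes of a closed system, but it can lower their total damping by at most a constant factor: the infimum of $\zeta_{\rm tot}$ over $N$-level GKSL generators is $\Theta(N)$. Correspondingly, when the duration and the inverse excitation margin must be polynomial, dissipation saves at most a factor of order $\log^2N$ in the number of preparations.

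Two questions remain open. We do not know the optimal constant, or whether the value $\cot(\pi/2N)$ of the cycle is the infimum. Also, Result 1 bounds a sum, which could be spread over many lightly damped modes. We have not shown that order $N$ eigenvalues must lie in a fixed sector around the negative real axis.

## Appendix A: Proof of Lemma 1

Apply (2) with $\omega=0$ and $\bar\alpha_a=\psi^\dagger M_a\psi$. Then

$$|\alpha|^2\le|M\psi|^2=2\,\mathrm{Re}\,\psi^\dagger J\psi\le4.$$

Write $R_s=(s+K)^{-1}$ for the resolvent in the original representation, and set

$$b(s)=\sqrt s\,\|R_sL'^\dagger\|_2,\qquad f_y(s)^2=\sum_j\|\mathcal F_s(ye_j^\dagger)\|_2^2.$$

By (10), $\int_0^\infty f_y(s)^2\,ds/s\le\eta$ for $y=\psi$ and for $y=J\psi$.

### 1. The shifted jump operators

For a row vector $\xi$, put $X=\psi\,\xi R_s$. The second identity in (7) gives

$$(s+\mathcal A)X=(J\psi)\,\xi R_s+\psi\,\xi C_s(K)-\nabla^\dagger(\psi\,\xi R_sL_a^\dagger)_a.$$

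Applying $\mathcal F_s$, we obtain

$$\sqrt s\,\nabla X=\mathcal F_s\big((J\psi)\xi R_s\big)+\mathcal F_s\big(\psi\xi C_s(K)\big)-\sqrt s\,\mathcal B_s(\psi\xi R_sL_a^\dagger)_a.\tag{A1}$$

Regard each term as a linear map of $\xi$, and take Hilbert–Schmidt norms for $s\ge1$.

- Since $\psi^\dagger(\nabla X)_a=-\xi R_sL_a'^\dagger$, the left side has norm at least $b(s)$.
- Since $R_s$ and $C_s(K)$ are contractions, the first two terms on the right have norms at most $f_{J\psi}(s)$ and $f_\psi(s)$.
- By (9) and (10), the map $(\xi_a)_a\mapsto\mathcal B_s(\psi\xi_a)_a$ has norm at most $\sqrt\eta$. The last term therefore has norm at most $\sqrt{\eta s}\,\|R_sL^\dagger\|\le\sqrt\eta\,(b(s)+2/\sqrt s)$.

Absorbing the term $\sqrt\eta\,b(s)$ gives

$$b(s)\le2\big(f_{J\psi}(s)+f_\psi(s)+2\sqrt{\eta/s}\big).$$

By Minkowski's inequality,

$$\int_1^\infty b(u)^2\frac{du}u\le64\,\eta.\tag{A2}$$

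We fix $s\in[1,e]$ with $b(s)\le8\sqrt\eta$.

### 2. The new resolvent

By (4), $\|LR_u\|=\|R_uL^\dagger\|$. Hence $\|L'R_u\|\le b(u)/\sqrt u+4/u$. Using $R_s=\int_s^\infty R_u^2\,du$, Eq. (A2) and the Cauchy–Schwarz inequality, we find

$$\|L'R_sL'^\dagger\|_2\le\int_1^\infty\left(\frac{b(u)}{\sqrt u}+\frac4u\right)\frac{b(u)}{\sqrt u}\,du\le64\eta+32\sqrt\eta\le64\sqrt\eta.$$

Let $R_s'=(s+K')^{-1}$. Since $K-K'=\alpha^\dagger L'+\frac12|\alpha|^2$, the resolvent identity gives

$$R_s'L'^\dagger=\big(I+\tfrac12|\alpha|^2R_s'\big)R_sL'^\dagger+R_s'\alpha^\dagger\big(L'R_sL'^\dagger\big).$$

Therefore

$$d_{K'}(s)^{1/2}=\sqrt s\,\|R_s'L'^\dagger\|_2\le(3\cdot8+2\cdot64)\sqrt\eta=152\sqrt\eta.\tag{A3}$$

### 3. Transfer from $K'$ to $J'$

The similarity between $K'$ and $J'$ may be arbitrarily ill-conditioned, so we pass through the determinant. The inequality $\prod_k(1-t_k)\ge1-\sum_kt_k$ for $t_k\in[0,1]$ gives

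$$|\det C_s(J')|^2=|\det C_s(K')|^2\ge1-2d_{K'}(s).$$

Since $C_s(J')$ is a contraction, each of its squared singular values is at least this large. With $\tilde R=(s+J')^{-1}$, Eqs. (4) and (A3) yield

$$\vartheta:=\|M'\tilde R\|=\|\tilde RM'^\dagger\|\le152\sqrt\eta=0.0152.$$

Let $|x|=1$ and $|Jx|\le1$. Put $y=(s+J-\frac12|\alpha|^2)x$, so that $|y|\le4$, and let $v=\tilde Ry$. From $J-J'=\sum_a\bar\alpha_aM_a'^\dagger+\frac12|\alpha|^2$, we get

$$x=v-\tilde R\sum_a\bar\alpha_aM_a'^\dagger x,$$

and hence $|x-v|\le2\vartheta$. Moreover,

$$-\frac d{dt}|e^{-tJ'}v|^2=|M'\tilde Re^{-tJ'}y|^2\le16\vartheta^2.$$

For $0\le t\le10$, it follows that

$$|e^{-tJ'}x|\ge\sqrt{(1-2\vartheta)^2-160\vartheta^2}-2\vartheta>0.9.\qquad\square$$

## Appendix B: Proof of Lemma 2

Let $V$ be the given subspace, with codimension $q'\le q$. The restriction $C_V:V\to CV$ is bijective. Write $G_V$ and $G_{CV}$ for the compressions of $G$. By polarization, $C_V^\dagger G_{CV}C_V=G_V$.

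Cauchy interlacing gives

$$\det G_V\ge\frac{\det G}{\|G\|^{q'}},\qquad\det G_{CV}\le\|G^{-1}\|^{q'}\det G.$$

Therefore

$$\mathrm{Tr}(I_V-C_V^\dagger C_V)\le-\log\det(C_V^\dagger C_V)\le q'\log(\|G\|\,\|G^{-1}\|).$$

The orthogonal complement of $V$ contributes at most $q'$ to $\mathrm{Tr}(I-C^\dagger C)$. $\square$
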